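\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the sample complexity of fitted value iteration for bicausal optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Bayraktar--Han bound on the Bellman error of fitted value iteration (FVI) for bicausal optimal transport (OT). Each FVI step is a least squares regression with bounded responses, so the empirical OT problems enter only through their bias. We bound this bias by a greedy matching. No concentration inequality for the Wasserstein distance is needed. The resulting estimate is sharper, holds under a polynomial moment condition, and allows the two sample sizes to grow in any order. Two supplements treat the critical dimension, where the original argument does not give the stated rate, and the local Rademacher bound, which needs a correction for nonconvex classes.
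\end{abstract}

\section{Introduction}

Bicausal optimal transport (OT) compares the laws of two stochastic processes through couplings that respect the flow of information. Its value solves a dynamic programming equation \cite{BBLZ}, but a scenario tree for this equation grows exponentially with the horizon. Bayraktar and Han \cite{BH} proposed to use fitted value iteration (FVI) \cite{MS} instead. At each of $T$ dates, their algorithm samples $N$ states, solves an OT problem between empirical measures of size $B$ at each state, and fits a function to the $N$ optimal values. Their main sample complexity result \cite[Theorem 3.10]{BH} bounds the Bellman error of the output in terms of Rademacher complexity.

The proof in \cite{BH}, the only one we know, shows that all $NT$ empirical OT values are accurate at the same time. It compares the computed loss with an ideal loss state by state, invokes the Wasserstein concentration inequality of Fournier and Guillin \cite[Theorem 2]{FG}, and takes a union bound over $(2N+1)T$ events. Most of the work lies in that inequality. Its proof consists of a multiscale coupling, a Poissonized tail estimate, a depoissonization, and an extension to unbounded supports \cite[Sections 2 and 4--6]{FG}.

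We observe that the individual OT values need not be accurate. A sampled state and its computed value form one observation of a regression problem with responses in a fixed interval. The uniform deviation bound, which is needed anyway for the states, absorbs the noise in the responses with no change of constants. Only the bias is left. It is controlled by the \emph{mean} of a Wasserstein distance, which we estimate directly. This removes the Wasserstein concentration inequality, the comparison of two empirical losses, and the union bound over states. Beyond basic properties of couplings, the argument quotes only McDiarmid's inequality, symmetrization and contraction, on which \cite{BH} also relies.

The ingredients have precedents. Regression on noisy, conditionally unbiased responses is standard in fitted $Q$-iteration \cite{CJ,DJL} and nested simulation \cite{BDM}. Our gluing step is the shadow construction of Eckstein and Nutz \cite{EN}, also used in \cite{BH}. The mean Wasserstein rate is a case of \cite[Theorem 1]{FG}, and multiscale proofs of such rates go back to \cite{Dudley,DSS}. Our version uses one family of centered triadic grids on all of $\R^d$, so the tails need no separate coupling.

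Sections \ref{sec:notation} and \ref{sec:FVI} fix the notation and recall the algorithm. Section \ref{sec:RC} states the main theorem, and Appendix \ref{app:main} contains the whole of the short proof. The rest of the paper addresses two gaps in the original arguments. Section \ref{sec:critical} recovers the rate stated in \cite{BH} when the dimension is twice the Wasserstein order. Section \ref{sec:LRC} corrects the companion result \cite[Theorem 3.16]{BH} on local Rademacher complexity. Their proofs are in Appendices \ref{app:critical} and \ref{app:LRC}.

\subsection{Notation and preliminaries}\label{sec:notation}

Fix $p\in[1,\infty)$. We write $\Pi(\cdot,\cdot)$ for the set of couplings and $W_p$ for the Wasserstein distance of order $p$. The space $\R^d$ carries the Euclidean norm, and $\R^d\times\R^d$ carries the metric $(|x-x'|^p+|y-y'|^p)^{1/p}$. The symbol $\lesssim$ hides a factor that depends only on $p$, $d$ and the constants $a,\xi,C_0$ of Assumption \ref{a:light}.

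Let $Z_1,\dots,Z_N$ be i.i.d.\ with law $P$ and empirical measure $P_N$, and let $\sigma_1,\dots,\sigma_N$ be independent uniform signs. The Rademacher complexity of a class $\cH$ is
\[
\E\cR_N\cH:=\E\sup_{h\in\cH}\frac1N\sum_{n=1}^N\sigma_nh(Z_n).
\]
We use the following textbook facts; see \cite[Theorem 3.3 and its proof]{MRT} and \cite[Lemma 26.9]{SB}. Suppose $|h|\le M$ for all $h\in\cH$, and put $S=\sup_{h\in\cH}(P-P_N)h$.
\begin{itemize}
\item \emph{McDiarmid's inequality.} For $\tau>0$, we have $S\le\E S+M\sqrt{2\tau/N}$ with probability at least $1-e^{-\tau}$.
\item \emph{Symmetrization.} $\E S\le2\E\cR_N\cH$.
\item \emph{Contraction.} If $\phi(\cdot,z)$ is $\Lambda$-Lipschitz on $[-M,M]$ for each $z$, then the class $\{z\mapsto\phi(h(z),z):h\in\cH\}$ has Rademacher complexity at most $\Lambda\,\E\cR_N\cH$.
\end{itemize}

\section{Fitted value iteration}\label{sec:FVI}

Let $\mu$ and $\nu$ be the laws of processes $x_{0:T}$ and $y_{0:T}$ with values in closed subsets of $\R^d$. Put $s_t=(x_t,y_t)$ and fix the initial state $s_0$. For a path $s=s_{0:t}$, denote the two transition laws by $\mu_s=\mu(dx_{t+1}|x_{0:t})$ and $\nu_s=\nu(dy_{t+1}|y_{0:t})$. Let $\hat\mu_s$ and $\hat\nu_s$ be empirical measures of $B$ i.i.d.\ draws from each. The exact and empirical Bellman operators are
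\[
\cT[f](s):=\inf_{\pi\in\Pi(\mu_s,\nu_s)}\int f(s,\cdot)\,d\pi,
\qquad
\widehat\cT_B[f](s):=\inf_{\pi\in\Pi(\hat\mu_s,\hat\nu_s)}\int f(s,\cdot)\,d\pi .
\]
The dynamic programming equation of bicausal OT with cost $c$ reads $V_T=c$ and $V_t=\cT[V_{t+1}]$.

FVI \cite[Algorithm 1]{BH} takes function classes $\cF_0,\dots,\cF_{T-1}$ and a sampling distribution $\beta$. Put $\cF_T=\{c\}$, and let $\beta_t$ be the law of $s_{0:t}$ under $\beta$ given $s_0$, so that $\beta_0$ is a Dirac mass. Starting from $\hat f_T=c$, the algorithm does the following for $t=T-1,\dots,0$.
\begin{enumerate}
\item Draw $s^1,\dots,s^N$ independently from $\beta_t$.
\item For each $n$, draw fresh samples of size $B$ from $\mu_{s^n}$ and $\nu_{s^n}$, and compute $\hat V^n=\widehat\cT_B[\hat f_{t+1}](s^n)$.
\item Choose $\hat f_t\in\cF_t$ to minimize $\sum_n(f(s^n)-\hat V^n)^2$.
\end{enumerate}
Since the draws are fresh, the pairs $(s^n,\hat V^n)$ are i.i.d.\ given $\hat f_{t+1}$. As in \cite{BH}, the empirical and population least squares minima are assumed to be attained, and minimizers are selected measurably. The quantity to be bounded is the Bellman error
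\[
\cB(\hat f):=\sum_{t=0}^{T-1}\big\|\hat f_t-\cT[\hat f_{t+1}]\big\|^2_{L^2(\beta_t)}.
\]

\section{Sample complexity}

\subsection{Bellman error bounds by Rademacher complexity}\label{sec:RC}

The four assumptions in this subsection are Assumptions 3.5, 3.6, 3.7 and 3.9 of \cite{BH}. The first two concern the function classes.

\begin{assumption}\label{a:K}
The functions in $\cF_0,\dots,\cF_T$ are continuous and take values in $[-K,K]$.
\end{assumption}

\begin{assumption}\label{a:complete}
For all $t<T$ and $f_{t+1}\in\cF_{t+1}$, we have $\inf_{f\in\cF_t}\|f-\cT[f_{t+1}]\|^2_{L^2(\beta_t)}\le\zeta$.
\end{assumption}

They reduce the problem to a single deterministic number, the bias
\[
b:=\sup_{t<T}\ \sup_{f\in\cF_{t+1}}\ \sup_s\big|\E\widehat\cT_B[f](s)-\cT[f](s)\big|.
\]
Below, $\E\cR_N\cF_t$ is computed under $\beta_t$.

\begin{lemma}\label{lem:regression}
Let Assumptions \ref{a:K} and \ref{a:complete} hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$,
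\begin{equation}\label{eq:regression}
\cB(\hat f)\le T\zeta+4KTb+8K\sum_{t=0}^{T-1}\E\cR_N\cF_t+4TK^2\sqrt{\frac{2\ln(T/\delta)}N}.
\end{equation}
\end{lemma}

The other two assumptions serve only to bound $b$.

\begin{assumption}\label{a:Lip}
There is a universal constant $L$ such that
\[
\Big|\int f(s,\cdot)\,d\pi-\int f(s,\cdot)\,d\hat\pi\Big|\le L\,W_p(\pi,\hat\pi)
\]
for all $t<T$, $f\in\cF_{t+1}$, $s=s_{0:t}$, $\pi\in\Pi(\mu_s,\nu_s)$ and $\hat\pi\in\Pi(\hat\mu_s,\hat\nu_s)$. Universal means that the same $L$ serves for every $B$ and all samples from the supports of $\mu_s$ and $\nu_s$.
\end{assumption}

\begin{assumption}\label{a:light}
There are $a>p$, $\xi>0$ and $C_0<\infty$ such that each of the laws $\mu_s$ and $\nu_s$ has a translate $\lambda$ with $\int e^{\xi|x|^a}\lambda(dx)\le C_0$.
\end{assumption}

Put $\gamma=1/\max\{d/p,2\}$. Define $\rho_B=B^{-\gamma}$ if $d\ne2p$, and $\rho_B=B^{-1/2}\ln(2B)$ if $d=2p$.

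\begin{lemma}\label{lem:bias}
Under Assumptions \ref{a:K}, \ref{a:Lip} and \ref{a:light}, we have $b\le L(2A\rho_B)^{1/p}$, where $A\ge1$ depends only on $p,d,a,\xi,C_0$.
\end{lemma}

The rate function of \cite{BH} is
\[
R(\delta,B):=\begin{cases}u^{\gamma},&u\le1,\\ u^{p/a},&u\ge1,\end{cases}
\qquad\text{where } u=\frac{\ln(C_1/\delta)}{C_2B}.
\]
Part (b) of the next result is \cite[Theorem 3.10]{BH}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:K}, \ref{a:complete}, \ref{a:Lip} and \ref{a:light} hold. Let $\delta\in(0,1)$ and $\delta'=\delta/((2N+1)T)$. With probability at least $1-\delta$, the following bounds hold.
\begin{itemize}
\item[(a)] With $A$ from Lemma \ref{lem:bias},
\[
\cB(\hat f)\le T\zeta+4LKT(2A\rho_B)^{1/p}+8K\sum_{t=0}^{T-1}\E\cR_N\cF_t+4TK^2\sqrt{\frac{2\ln(T/\delta)}N}.
\]
\item[(b)] With constants $C_1,C_2>0$ that depend only on $p,d,a,\xi,C_0$,
\begin{align*}
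\cB(\hat f)\le{}&T\zeta+2L^2T\big(2R(\delta',B)\big)^{2/p}+8LKT\big(2R(\delta',B)\big)^{1/p}\\
&+8K\sum_{t=0}^{T-1}\E\cR_N\cF_t+4TK^2\sqrt{\frac{2\ln(1/\delta')}N}.
\end{align*}
\end{itemize}
\end{theorem}

In (a), the term containing $B$ involves neither $N$ nor $\delta$. In (b), any $C_1\ge1$ and any sufficiently small $C_2$ will do. In particular, they can be chosen to serve also as the constants of \cite[Theorem 2]{FG}, as they do in \cite{BH}.

\subsection{The critical dimension}\label{sec:critical}

When $d=2p$, the tail bound in \cite[Theorem 2]{FG} contains a logarithm that is missing from $R$. The argument of \cite{BH} then gives the order $B^{-1/2}\ln B$ in place of $R$, and Theorem \ref{thm:main}(a) already provides this. Part (b) is nevertheless true as stated, by the following refinement of Lemma \ref{lem:bias}. It is used only when $d=2p$.

\begin{lemma}\label{lem:critical}
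Let $d=2p$, and let Assumptions \ref{a:K}, \ref{a:Lip} and \ref{a:light} hold. For a large enough $A=A(p,d,a,\xi,C_0)$ and all $N,B\ge1$,
\[
b\le L(2A\sqrt v)^{1/p}+K/N,\qquad\text{where } v=\min\{1,\ln(2N+1)/B\}.
\]
\end{lemma}

\subsection{Bellman error bounds by local Rademacher complexity}\label{sec:LRC}

The same reduction gives fast rates. Following \cite{BBM}, call $\psi\ge0$ sub-root if $\psi(r)$ is nondecreasing and $\psi(r)/\sqrt r$ is nonincreasing. Let $f_t^*$ be a best approximation of $\cT[\hat f_{t+1}]$ from $\cF_t$ in $L^2(\beta_t)$.

\begin{assumption}\label{a:subroot}
For each $t<T$, given $\hat f_{t+1}$, there is a sub-root function $\psi_t$ with fixed point $r_t^*>0$ such that, for all $r>0$,
\[
\E\cR_N\big\{f-f_t^*:f\in\cF_t,\ \|f-f_t^*\|^2_{L^2(\beta_t)}\le r\big\}\le\psi_t(r).
\]
\end{assumption}

Under the five assumptions above, \cite[Theorem 3.16]{BH} asserts that for $\theta>1$, with probability at least $1-\delta$,
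\begin{equation}\label{eq:BHlocal}
\begin{aligned}
\cB(\hat f)\le{}&T\zeta+\frac\theta{\theta-1}\Big(2L^2T\big(2R(\delta',B)\big)^{2/p}+8LKT\big(2R(\delta',B)\big)^{1/p}\Big)\\
&+22528\,\theta K^2\sum_{t=0}^{T-1}r_t^*+\frac{(88+832\theta)K^2T}N\ln(1/\delta').
\end{aligned}
\end{equation}
Its proof tacitly uses $(f+f_t^*)/2\in\cF_t$ for $f\in\cF_t$, and it uses $K\ge1/8$ to rescale the fixed point. The second condition can be met by enlarging $K$. Without the first, \eqref{eq:BHlocal} can fail, as Example \ref{ex} shows. This reflects the known role of convexity in least squares \cite{LBW}. The usual remedy for nonconvex classes is a larger factor in front of $\zeta$; see \cite{LM}.

\begin{theorem}\label{thm:local}
Let Assumptions \ref{a:K}, \ref{a:complete} and \ref{a:subroot} hold with $K\ge1/8$. For $\delta\in(0,1)$, put
\[
\Gamma=22528K^2\sum_{t=0}^{T-1}r_t^*+\frac{832K^2T}N\ln(T/\delta).
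\]
Each of the following holds with probability at least $1-\delta$.
\begin{itemize}
\item[(a)] If the classes $\cF_t$ are convex, then $\cB(\hat f)\le T\zeta+8KTb+\Gamma$. Under Assumptions \ref{a:Lip} and \ref{a:light}, this implies \eqref{eq:BHlocal}.
\item[(b)] For arbitrary classes, $\cB(\hat f)\le3T\zeta+8KTb+2\Gamma$.
\end{itemize}
\end{theorem}

\section{Concluding remarks}

The proof of Theorem \ref{thm:main}(a) uses Assumption \ref{a:light} only through a uniform moment bound of one order $q>\max\{d,2p\}$. Exponential moments are therefore unnecessary for that bound, although its dependence on $\delta$ stays logarithmic.

Lemma \ref{lem:regression} uses nothing about OT. It applies to any randomized approximation of the Bellman operator with values in $[-K,K]$, and a better estimate of the bias translates directly into a better bound on the Bellman error.

\appendix

\section{Proofs of results in Section \ref{sec:RC}}\label{app:main}

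\begin{proof}[Proof of Lemma \ref{lem:regression}]
Fix $t$ and condition on $\hat f_{t+1}$. Write $g=\cT[\hat f_{t+1}]$ and $\|\cdot\|=\|\cdot\|_{L^2(\beta_t)}$. Let $f^*$ minimize $\|f-g\|$ over $\cF_t$, so that $\|f^*-g\|^2\le\zeta$. The pairs $(s^n,\hat V^n)$ are i.i.d.\ with some law $P$, under which $|\hat V|\le K$ and $|\E[\hat V|s]-g(s)|\le b$. For $f\in\cF_t$, set
\[
\ell_f(s,\hat V)=(f(s)-\hat V)^2-(f^*(s)-\hat V)^2\in[-4K^2,4K^2].
\]
Expanding both squares around $g$ gives
\[
P\ell_f=\|f-g\|^2-\|f^*-g\|^2-2\int(f-f^*)(s)\,\big(\E[\hat V|s]-g(s)\big)\,\beta_t(ds).
\]
The last term is at most $4Kb$ in absolute value. Since $P_N\ell_{\hat f_t}\le0$ by the choice of $\hat f_t$,
\begin{equation}\label{eq:basic}
\|\hat f_t-g\|^2\le\|f^*-g\|^2+4Kb+(P-P_N)\ell_{\hat f_t}.
\end{equation}
The loss $\ell_f$ is a $4K$-Lipschitz function of $f(s)\in[-K,K]$. By symmetrization and contraction,
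\begin{equation}\label{eq:sym}
\E\sup_{f\in\cG}(P-P_N)\ell_f\le8K\,\E\cR_N\cG\qquad\text{for every nonempty }\cG\subseteq\cF_t.
\end{equation}
By McDiarmid's inequality, the last term of \eqref{eq:basic} is thus at most $8K\E\cR_N\cF_t+4K^2\sqrt{2\ln(T/\delta)/N}$, outside an event of probability $\delta/T$. Remove the conditioning and sum over $t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bias}]
\emph{Gluing.} Fix $f$, $s$ and the samples. Given $(X,Y)\sim\pi\in\Pi(\mu_s,\nu_s)$, attach $\hat X\sim\hat\mu_s$ to $X$ and $\hat Y\sim\hat\nu_s$ to $Y$ by $W_p$-optimal couplings. The law $\hat\pi\in\Pi(\hat\mu_s,\hat\nu_s)$ of $(\hat X,\hat Y)$ satisfies $W_p^p(\pi,\hat\pi)\le W_p^p(\mu_s,\hat\mu_s)+W_p^p(\nu_s,\hat\nu_s)$. The same construction leads from any $\hat\pi$ to some $\pi$. Hence Assumption \ref{a:Lip} yields
\begin{equation}\label{eq:glue}
\big|\widehat\cT_B[f](s)-\cT[f](s)\big|\le L\big(W_p^p(\mu_s,\hat\mu_s)+W_p^p(\nu_s,\hat\nu_s)\big)^{1/p}.
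\end{equation}
By Jensen's inequality and translation invariance, it remains to show $\E W_p^p(\lambda,\hat\lambda)\lesssim\rho_B$, where $\lambda$ is as in Assumption \ref{a:light} and $\hat\lambda$ is its empirical measure of size $B$. Since $W_p^p(\cdot,\hat\lambda)$ is convex, replacing $\lambda$ by an independent copy of $\hat\lambda$ can only increase this mean. So it suffices to match two independent samples of size $B$.

\emph{Matching.} For $h>0$, partition $\R^d$ into the cubes $Q_{h,z}=h(z+[-\frac12,\frac12)^d)$, $z\in\Z^d$. Fix $q=\max\{d,2p\}+1$. We have $h|z|\le2|x|$ on $Q_{h,z}$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\sum_{z\ne0}\sqrt{\lambda(Q_{h,z})}
\le\Big(\int(1+2|x|)^q\,d\lambda\cdot\sum_{z\ne0}(1+h|z|)^{-q}\Big)^{1/2}
\lesssim\begin{cases}h^{-d/2},&h\le1,\\h^{-q/2},&h>1.\end{cases}
\end{equation}

Run through the scales $h=3^kB^{-1/d}$, $k=0,1,\dots$. At each scale, and in each cube, pair as many of the unpaired points of the first sample as possible with unpaired points of the second. The central cubes exhaust $\R^d$, so every point is eventually paired. Let $n_z$ and $n_z'$ count the points of the two samples in $Q_{h,z}$. The partitions are nested, so the number of pairs still to be formed after scale $h$ is
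\[
U_h=\frac12\sum_z|n_z-n_z'|\le\sum_{z\ne0}|n_z-n_z'|,
\]
where we used $\sum_z(n_z-n'_z)=0$. Also, $\E|n_z-n_z'|\le\sqrt{2B\lambda(Q_{h,z})}$ by the binomial variance formula.

A pair formed at scale $h$ has length at most $h\sqrt d$. At most $B$ pairs are formed at the first scale, and at most $U_h$ at scale $3h$. Summing over the scales and using \eqref{eq:CS},
\[
\E W_p^p(\lambda,\hat\lambda)\lesssim B^{-p/d}+\frac1B\sum_hh^p\,\E U_h
\lesssim B^{-p/d}+B^{-1/2}\Big(\sum_{h\le1}h^{p-d/2}+\sum_{h>1}h^{p-q/2}\Big).
\]
Both sums are geometric. The second is bounded because $q>2p$. The first is $O(1)$ if $d<2p$, $O(\ln(2B))$ if $d=2p$, and $O(B^{1/2-p/d})$ if $d>2p$. In each case the total is $O(\rho_B)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Inserting Lemma \ref{lem:bias} into \eqref{eq:regression} gives (a).

For (b), we choose the constants. Let $\kappa=\min\{\gamma,p/a\}$, $C_1\ge1$ and $C_2\le A^{-1/\kappa}$. Put $v=\min\{1,\ln(2N+1)/B\}$. The number $u$ in $R(\delta',B)$ is at least $A^{1/\kappa}v$. Since $R=u^\gamma$ for $u\le1$ and $R\ge u^\kappa$ for $u\ge1$, in both cases
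\begin{equation}\label{eq:R}
R(\delta',B)\ge Av^\gamma\ge AB^{-\gamma}.
\end{equation}
For $d\ne2p$, (b) now follows from (a) term by term.

For $d=2p$, Lemma \ref{lem:critical} and \eqref{eq:R} give $b\le L(2R(\delta',B))^{1/p}+K/N$. This leaves an extra term $4TK^2/N$ in \eqref{eq:regression}. Put $\alpha=\sqrt{2\ln(T/\delta)/N}$ and $\alpha'=\sqrt{2\ln(1/\delta')/N}$. If $\alpha'\ge1$, then (b) holds because $\cB(\hat f)\le4TK^2$. Otherwise $\alpha'-\alpha\ge((\alpha')^2-\alpha^2)/2\ge1/N$, so the last term of (b) absorbs the extra term.
\end{proof}

\section{Proofs of results in Section \ref{sec:critical}}\label{app:critical}

Throughout this appendix, $d=2p$. We quote one geometric fact: for every $d\ge2$, there is a $(2/d)$-H\"older map from $[0,1]^2$ onto $[0,1]^d$. For even $d$, a product of two Peano curves does this. The general case is due to Badger and Palmer \cite{BP}, building on Stong \cite{Stong}; see also \cite[Theorem 1]{Shchepin}. It lets us transfer the planar matching bound of Ajtai, Koml\'os and Tusn\'ady \cite{AKT} to dimension $d$. For the planar bound we reproduce the Fourier argument of Bobkov and Ledoux \cite{BL}.

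\begin{lemma}\label{lem:cube}
If $\lambda$ is a probability measure on a cube of side $h$ and $\hat\lambda$ is its empirical measure of size $n\ge1$, then $\E W_p^p(\lambda,\hat\lambda)\lesssim h^p\sqrt{\ln(2+n)/(1+n)}$.
\end{lemma}

\begin{proof}
Take a map $H$ from $[0,1]^2$ onto the closed cube with $|H(y)-H(y')|^p\lesssim h^p|y-y'|$. A continuous surjection between compact metric spaces has a Borel right inverse, so $\lambda$ is the image under $H$ of a law $\eta$ on the square. Therefore $\E W_p^p(\lambda,\hat\lambda)\lesssim h^p\,\E W_1(\eta,\hat\eta)$.

Embed the square isometrically in $(\R/2\pi\Z)^2$. The Fourier coefficients $a_k$ of a $1$-Lipschitz function on this torus satisfy $\sum_k|k|^2|a_k|^2\le1$. Convolution with a Gaussian of covariance $I/n$ changes the function by at most $\sqrt{2/n}$ and multiplies $a_k$ by $e^{-|k|^2/(2n)}$. Kantorovich duality and the Cauchy--Schwarz inequality give
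\[
W_1(\eta,\hat\eta)\le2\sqrt{2/n}+\Big(\sum_{k\in\Z^2\setminus\{0\}}\frac{e^{-|k|^2/n}}{|k|^2}\Big|\int e^{ik\cdot y}\,(\hat\eta-\eta)(dy)\Big|^2\Big)^{1/2}.
\]
Each squared integral has mean at most $1/n$, and the weights sum to $O(\ln(2+n))$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:critical}]
If $v=1$, apply Lemma \ref{lem:bias}, since $\rho_B$ is bounded. So let $v=\ln(2N+1)/B$. Write $\|\cdot\|_1$ for the total mass of the variation of a signed measure. Let $\lambda$ and $\hat\lambda$ be as in the proof of Lemma \ref{lem:bias}. We first construct a random probability measure $\tilde\lambda$, carried by countably many points of the support of $\lambda$, such that
\begin{equation}\label{eq:split}
\E W_p^p(\lambda,\tilde\lambda)\lesssim\sqrt v,\qquad\E\|\tilde\lambda-\hat\lambda\|_1\le\frac1{2N}.
\end{equation}

Let $h\le1$ and $w_z=\lambda(Q_{h,z})$, and discard the cubes with $w_z=0$. By \eqref{eq:CS}, $\sum_z\sqrt{w_z}\le Dh^{-p}$ for a constant $D\lesssim1$. Let $\hat\lambda_z$ be the empirical measure of the $n_z$ sample points in $Q_{h,z}$. If $n_z=0$, use one additional draw from $\lambda(\cdot|Q_{h,z})$ instead. Put $\lambda^h=\sum_zw_z\hat\lambda_z$. Then
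\begin{equation}\label{eq:TV}
\E\|\lambda^h-\hat\lambda\|_1=\sum_z\E|w_z-n_z/B|\le\sum_z\sqrt{w_z/B}\le D(Bh^d)^{-1/2}.
\end{equation}
Next, condition on the counts and apply Lemma \ref{lem:cube} in each cube. The binomial variable $n_z$ satisfies $\E\ln(2+n_z)\le\ln(2+Bw_z)$ and $\E(1+n_z)^{-1}\le(Bw_z)^{-1}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:within}
\E W_p^p(\lambda,\lambda^h)\lesssim\frac{h^p}{\sqrt B}\sum_z\sqrt{w_z\ln(2+Bw_z)}\lesssim\sqrt{\frac{\ln(2+Bh^d)}B}.
\end{equation}
The last step uses $\ln(2+Bw_z)\le\ln(2+Bh^d)+w_zh^{-d}$.

If $B\ge(2DN)^2$, choose $h$ with $Bh^d=(2DN)^2$. Then $\tilde\lambda=\lambda^h$ satisfies \eqref{eq:split} by \eqref{eq:TV} and \eqref{eq:within}. If $B<(2DN)^2$, choose $h=1$ and $\tilde\lambda=\hat\lambda$. Leaving the common mass of $\lambda^1$ and $\hat\lambda$ in place gives
\[
\E W_p^p(\lambda^1,\hat\lambda)\le2^p\,\E\int|x|^p\,d|\lambda^1-\hat\lambda|\lesssim\sum_z(1+|z|)^p\sqrt{w_z/B}\lesssim B^{-1/2},
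\]
because $w_z$ decays faster than every power of $|z|$. Together with \eqref{eq:within} and the triangle inequality, this again proves \eqref{eq:split}.

Now fix $f$ and $s$, and construct $\tilde\mu_s$ and $\tilde\nu_s$ in this way. Let $\tilde V$ be the OT value between them for the cost $f(s,\cdot)$. Gluing with maximal couplings shows that the OT value is $K$-Lipschitz in each marginal for $\|\cdot\|_1$. Hence $\E|\tilde V-\widehat\cT_B[f](s)|\le K/N$.

The discrete measures $\tilde\mu_s$ and $\tilde\nu_s$ are limits of their own empirical measures, both in $W_p$ and in $\|\cdot\|_1$. These approximations have atoms in the supports of $\mu_s$ and $\nu_s$, so \eqref{eq:glue} applies to them. In the limit,
\[
|\tilde V-\cT[f](s)|\le L\big(W_p^p(\mu_s,\tilde\mu_s)+W_p^p(\nu_s,\tilde\nu_s)\big)^{1/p}.
\]
By Jensen's inequality and \eqref{eq:split}, the mean of the right-hand side is at most $L(2A\sqrt v)^{1/p}$ for $A$ large enough.
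\end{proof}

\section{Proofs of results in Section \ref{sec:LRC}}\label{app:LRC}

We apply the reweighting and peeling argument of \cite{BBM} to \eqref{eq:basic}. McDiarmid's inequality is replaced by the following consequence of Bousquet's inequality \cite{Bousquet}. Suppose $|h-Ph|\le M$ and $\operatorname{Var}_P(h)\le\sigma^2$ for all $h\in\cH$. Then, with probability at least $1-e^{-\tau}$, the supremum $S=\sup_{h\in\cH}(P-P_N)h$ satisfies
\begin{equation}\label{eq:Bousquet}
S\le2\E S+\sigma\sqrt{2\tau/N}+4M\tau/(3N).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Keep the conditioning and the notation from the proof of Lemma \ref{lem:regression}. For $\tau=\ln(T/\delta)$ and $\varepsilon\in(0,1/2]$, put
\[
r=\frac{K^2}{\varepsilon^2}\Big(5632\,r_t^*+\frac{208\,\tau}N\Big),\qquad
\omega_f=\frac r{\max\{r,\|f-f^*\|^2\}},\qquad
S=\sup_{f\in\cF_t}\omega_f(P-P_N)\ell_f.
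\]
Since $K\ge1/8$, we have $r\ge r_t^*$. For $k\ge0$, the class $\cG_k=\{f\in\cF_t:\|f-f^*\|^2\le4^{k+1}r\}$ contains $f^*$, and $\ell_{f^*}=0$. If $k$ is the least index with $f\in\cG_k$, then $\omega_f\le4^{-k}$. Translating a class by $f^*$ does not change its Rademacher complexity. So \eqref{eq:sym} and the sub-root property give
\[
\E S\le8K\sum_{k\ge0}4^{-k}\psi_t(4^{k+1}r)\le8K\sum_{k\ge0}2^{1-k}\sqrt{rr_t^*}=32K\sqrt{rr_t^*}.
\]
Apply \eqref{eq:Bousquet} to the functions $\omega_f\ell_f$, with $\sigma^2=16K^2r$ and $M=8K^2$, and then use the Cauchy--Schwarz inequality. With probability at least $1-\delta/T$,
\[
S\le K\sqrt r\Big(64\sqrt{r_t^*}+\sqrt{\frac{32\tau}N}\Big)+\frac{11K^2\tau}N
\le\Big(\frac{4096}{5632}+\frac{32}{208}\Big)^{1/2}\varepsilon r+\frac{11}{208}\varepsilon^2r\le\varepsilon r.
\]
On this event, \eqref{eq:basic} yields
\[
\|\hat f_t-g\|^2-\|f^*-g\|^2\le4Kb+\varepsilon r+\varepsilon\|\hat f_t-f^*\|^2.
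\]
If $\cF_t$ is convex, the left-hand side is at least $\|\hat f_t-f^*\|^2$ by the projection inequality. Taking $\varepsilon=1/2$ gives $\|\hat f_t-g\|^2\le\zeta+8Kb+r$. In general, $\|\hat f_t-f^*\|^2\le2\|\hat f_t-g\|^2+2\zeta$, and taking $\varepsilon=1/4$ gives $\|\hat f_t-g\|^2\le3\zeta+8Kb+r/2$. Summing over $t$ proves both bounds.

Finally, Lemmas \ref{lem:bias} and \ref{lem:critical} and \eqref{eq:R} give $8KTb\le8LKT(2R(\delta',B))^{1/p}+8K^2T/N$. Thus the bound in (a) implies \eqref{eq:BHlocal}.
\end{proof}

\begin{example}\label{ex}
We show that \eqref{eq:BHlocal} can fail for nonconvex classes. Let $T=2$, $d=p=K=L=1$, $N\ge4$ and $m=N^{-1/2}$. Let all coordinates of both processes vanish, except that $x_1\in\{-1,1\}$ has mean $m$. Take $\beta=\mu\otimes\nu$, $c=x_1$ and $\zeta=2-2m$. Use the classes of constant functions $\cF_1=\{-1,1\}$ and $\cF_0=\{\sqrt\zeta-1\}$.

At $t=1$, the constants $1$ and $-1$ have squared errors $\zeta$ and $\zeta+4m$. At $t=0$, they lead to the squared errors $(2-\sqrt\zeta)^2\le\zeta$ and $\zeta$, respectively. No function in $\cF_{t+1}$ depends on $s_{t+1}$. Hence all five assumptions hold, with $\psi_t(r)=\sqrt{r/N}$ and $r_t^*=1/N$.

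By the central limit theorem, the sample mean of $x_1$ is negative with probability greater than $0.15$ for large $N$. On that event $\hat f_1=-1$, so $\cB(\hat f)=2\zeta+4N^{-1/2}$ for every $B$. For $\delta=0.1$ and $\theta=2$, however, the right-hand side of \eqref{eq:BHlocal} tends to $2\zeta+O(\ln(N)/N)$ as $B\to\infty$.
\end{example}

\end{document}
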